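# The Price of Handovers When Base Stations Turn On and Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user in an ultra-dense network has to learn which small base station (SBS) serves it with the least energy. It pays for every handover, and the SBSs turn on and off. With non-stochastic energies, the optimal regret over $T$ slots is known to be about $T^{2/3}$ under handover costs alone and about $\sqrt T$ under random availability alone. We determine the regret when both are present. Let the active sets be drawn independently from any distribution, with arbitrary correlation between the $N$ SBSs. Let $c\le 1/4$ be the handover cost, and let $r_a$ be the probability that SBS $a$ is either off or the only one on. Up to logarithmic factors, the minimax regret is the smaller of $T$ and
$$\min_{0\le\rho\le1}\Big\{c\rho T+\sqrt{T\textstyle\sum_a (r_a+\rho)^{-1}}\Big\}.$$
This holds whenever half of the $r_a$ are bounded away from one, and within an additive $\sqrt{NT}$ for every distribution. One algorithm attains the rate without knowing the distribution. It rests on a structural theorem: every feasible division of time among the SBSs can be realized, with the fewest possible handovers, by a Markov chain whose eigenvalues are real and bounded by the numbers $1-r_a$. Among the consequences, adding one always-on macro cell to $O(\log T)$ intermittent small cells raises the regret from about $\sqrt T$ to about $T^{2/3}$.

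## I. Introduction

In an ultra-dense network, a user equipment (UE) has many candidate small base stations (SBSs), and the energy needed to use each of them varies in ways that are hard to model. Shen, Tekin and van der Schaar [1] therefore cast mobility management as a non-stochastic bandit problem [2] with a handover cost. They also allowed the SBSs to be turned on and off at random. This raises a basic question. An SBS that goes off forces a handover, which even the best policy must pay for. Can the UE do all of its learning during these forced handovers, or must it buy additional ones?

Each half of the model is well understood. When all SBSs are always on, batching gives regret $\tilde O(N^{1/3}T^{2/3})$ [1], [3]. Dekel, Ding, Koren and Peres [4] proved a lower bound of this order, and Gan [5] determined the logarithmic factor. The effect of side observations is characterized in [6]. Without handover costs, the problem is a sleeping bandit [7]. For i.i.d. active sets, the work of [8], [9] led to the $\tilde O(\sqrt{NT})$ bound of Schneider and Zimmert [10].

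For the two halves together, [1, Theorem 4] states a bound of $2N\sqrt{TN\log N}$ against ranking experts. Its proof treats the handover charge as oblivious, although the charge depends on the UE's previous action. We show that the bound does not hold in general. Learning of handovers has also been studied with stochastic costs [11].

Three difficulties stand in the way of a correct answer. First, the problem is a Markov decision process whose state contains the active set. The $\sqrt T$ bound of [12] for such processes needs known transitions and a positive lower bound on all stationary probabilities, and neither is available here. Second, the UE cannot explore freely at a forced handover, because correlated failures may remove the SBS it wants to try. Third, a lower bound must construct exact ties between policies whose handover rates depend on the whole availability distribution.

We resolve these difficulties and obtain one formula for the regret. Table I compares it with earlier results.

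**Table I. Comparison with earlier results.**

| | [3]–[5] | [8]–[10] | [1, Sec. IV] | This work |
|---|---|---|---|---|
| Handover cost | Yes | No | Yes | Yes |
| SBS on/off | No | Yes | Independent SBSs | Any correlation |
| Bound adapts to the on/off law | – | No | No | Yes |
| Matching lower bound | Yes | Worst-case law | No | Law by law (Corollary 1) |

Our contributions are the following.

- We prove that fewest handovers and fast mixing can always be had together (Theorem 1).
- We give an algorithm, Forced-handover Learning with Optimized Weights (FLOW), that attains the formula within one logarithmic factor and needs no knowledge of the on/off law (Theorems 2 and 3).
- We prove a lower bound for each individual law (Theorem 4). At this level of precision, a distribution with up to $2^N-2$ parameters affects the regret through only $N$ numbers.
- We locate the transition from $T^{2/3}$ to $\sqrt T$, settle the regret exponent in the model of [1], and show that memory in the on/off process can make learning harder (Section V).

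Section II gives the model. Section III develops FLOW, and Section IV states the lower bound. Section V treats specific networks, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Network Model

There are $N\ge2$ SBSs, indexed by $[N]$, and $T\ge2$ slots. In slot $t$ the UE sees a nonempty active set $S_t\subseteq[N]$ and selects $a_t\in S_t$. The initial SBS $a_0$ is arbitrary. The sets $S_t$ are independent with a common law $\mathcal D$, and $S$ denotes a generic draw. A total outage is represented by a dummy SBS that is active exactly when no real one is. It costs all policies the same.

For each SBS define
$$q_a=\Pr[a\notin S],\qquad u_a=\Pr[S=\{a\}],\qquad r_a=q_a+u_a .$$
Thus $r_a$ is the probability that the network, rather than the UE, decides whether $a$ is used.

### B. Energy Consumption Model

Using SBS $a$ in slot $t$ consumes energy $\ell_t(a)\in[0,1]$. These numbers are arbitrary and fixed in advance, and the UE observes only $\ell_t(a_t)$. Every handover, forced or not, costs $c\in(0,1/4]$. In the notation of [1], $c=E_s/E_{\max}$.

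We write $x(A)=\sum_{a\in A}x(a)$, TV for total variation distance, and KL for relative entropy. Logarithms are natural unless a base is shown.

## III. FLOW: Learning from Forced Handovers

### A. Problem Formulation

A fixed SBS is no longer a feasible benchmark. Its natural replacement is a fixed division of time among the SBSs.

**Definition 1.** A *steady policy* is a random sequence $b_0,\dots,b_T$ in which all terms have the same law, and in which $b_t\in S_t$ and $b_{t-1}$ is independent of $S_t$ for $t\ge1$.

A *ranking expert* [1] holds one ranking of the SBSs for each previous SBS and selects the highest-ranked active one. Started from a stationary law, every such expert is a steady policy.

Let $E_{\rm best}$ be the least expected total energy, handovers included, of a steady policy chosen with knowledge of $\ell_1,\dots,\ell_T$ and $\mathcal D$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big[\ell_t(a_t)+c\,\mathbf 1\{a_t\ne a_{t-1}\}\big]-E_{\rm best}. \tag{1}$$
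The minimax regret $R^*(\mathcal D,T)$ is the infimum, over algorithms that may know $\mathcal D$, of the supremum of (1) over energy sequences. When all SBSs are always on, (1) is the usual regret against the best SBS. Section V-B treats the benchmark of [1], which picks the expert after seeing the active sets.

A *selection rule* $y$ assigns to each set $S$ a distribution $y_S$ on $S$. Put $f(A)=\Pr[S\cap A\ne\emptyset]$. By the max-flow min-cut theorem, the means $\mathbb E\,y_S$ of selection rules form the polytope
$$\mathcal P=\{\mu\text{ a distribution on }[N]:\ \mu(A)\le f(A)\text{ for all }A\}.$$
For $\mu\in\mathcal P$ let
$$C(\mu)=\min\{\mathbb E\,\mathrm{TV}(\mu,y_S):\ \mathbb E\,y_S=\mu\}.$$

**Proposition 1.** The function $C$ is convex, and $C(\mu)$ is the least per-slot handover probability of a steady policy with law $\mu$. Hence
$$E_{\rm best}=\min_{\mu\in\mathcal P}\Big\{\sum_t\langle\mu,\ell_t\rangle+cT\,C(\mu)\Big\}.$$

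*Proof.* See Appendix A.

Our bounds use the following quantities, with $1/0=\infty$:
$$K(\rho)=\sum_a\frac1{r_a+\rho},\qquad \Psi(\mathcal D,m)=\min_{0\le\rho\le1}\big\{c\rho m+\sqrt{mK(\rho)}\big\},\qquad \Phi=\min\{T,\Psi(\mathcal D,T)\}.$$
For $0<\kappa<1$, define $\Phi_\kappa$ in the same way as $\Phi$, with the sum in $K$ restricted to SBSs with $r_a\le1-\kappa$.

### B. Policies with Fewest Handovers

A stochastic matrix whose rows lie in $\mathcal P$ can be run as a mobility policy. To learn from it, the UE needs the chain to forget its past quickly. The next theorem shows that this requires no extra handovers.

**Theorem 1.** Let $r_{(1)}\le\dots\le r_{(N)}$ be the sorted values $r_a$. For every $\mu\in\mathcal P$ there is a stochastic matrix $P$ with rows in $\mathcal P$ such that

1. $\mu P=\mu$ and $\sum_b\mu(b)(1-P(b,b))=C(\mu)$;
2. the eigenvalues of $P$ are $1,\lambda_1,\dots,\lambda_{N-1}$, where $\lambda_i$ is real and $0\le\lambda_i\le1-r_{(i)}$.

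*Proof.* See Appendix A.

The matrix is a limit of simple rules. The UE draws a subset of the active SBSs and stays if its serving SBS is in that subset. Otherwise it chooses from the subset in proportion to fixed weights. Such a chain need not be reversible, but modulo constants it acts as an average of orthogonal projections. The weights solve a matrix scaling problem; see [13] for the link between scaling and proportional choice.

### C. The FLOW Algorithm

FLOW runs mirror descent on $\mu$, in the spirit of occupancy-measure methods [14], and realizes each iterate by Theorem 1. It also restarts the chain from $\mu$ at a rate $\rho$, which is the exploration that it pays for. A flag $o_t$ records whether the energy of slot $t$ is reported to it.

**Algorithm 1: FLOW for a given law.**

*Input:* a law $\mathcal D$ and a number of slots $m\le T$.

*Parameters:* $\rho$ attaining $\Psi(\mathcal D,m)$, $\;H=2K(\rho)$, $\;B=\lceil25H\log(NT)\rceil$, $\;\eta=\sqrt{\log N/(mB)}$.

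*Initialize:* let $\mu_1=\mu_2$ be the maximum-entropy point of $\mathcal P$, and draw $v\sim\mu_1$.

For blocks $j=1,2,\dots$ of $B$ slots each:

1. Take $P_j$ from Theorem 1 for $\mu_j$, and set $Q_j(b,\cdot)=(1-\rho)P_j(b,\cdot)+\rho\mu_j$.
2. If $j\ge2$, resample $v$ through a maximal coupling of $\mu_{j-1}$ with $\mu_j$.
3. In each slot $t$ of the block, set $x_t=Q_j(v,\cdot)$, draw $v_t\sim x_t$, and set $v=v_t$.
4. Set $\hat L_j(a)=\mu_j(a)^{-1}\sum_{t\text{ in block }j}o_t\ell_t(a)\mathbf 1\{v_t=a\}$ if $\mu_j(a)\ge1/(NT)$, and $\hat L_j(a)=0$ otherwise.
5. Set $\mu_{j+2}=\arg\min_{\mu\in\mathcal P}\big\{\eta\langle\mu,\hat L_j\rangle+\eta cB\,C(\mu)+\mathrm{KL}(\mu\|\mu_{j+1})\big\}$.

If $\mathcal D$ is the true law, then $x_t\in\mathcal P$ can be realized inside $S_t$ by a selection rule. The UE then uses $a_t=v_t$ and $o_t=1$.

The UE keeps moving within a block, unlike in the batching of [1], [3]. Step 2, an idea taken from low-switching expert algorithms [15], makes block boundaries almost free. The one-block delay in Step 5 lets the chain forget the observations that determined its current weights.

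### D. Finite-Time Performance Analysis

**Theorem 2.** Suppose that $v_t$ has law $x_t$ conditionally on the earlier pairs $(v_s,o_s)$ and the algorithm's earlier random choices. Then, for every $\nu\in\mathcal P$,
$$\mathbb E\sum_{t=1}^m\big[o_t\ell_t(v_t)+c\mathbf 1\{v_t\ne v_{t-1}\}\big]\le\sum_{t=1}^m\langle\nu,\ell_t\rangle+cm\,C(\nu)+O\big(\Psi(\mathcal D,m)\log(NT)\big).$$

*Proof.* See Appendix B.

The sum $K(\rho)$ enters through the variance of the estimates. That variance is governed by $\sum_{s\ge0}(\operatorname{tr}Q_j^s-1)$, the Kemeny constant of the chain, which Theorem 1 bounds by $2K(\rho)$.

### E. Robustness to an Unknown On/Off Law

Using an estimated law directly would bias the importance weights in Step 4. Instead, we keep the chain $v_t$ exact and let the UE depart from it in a few slots.

**Algorithm 2: FLOW for an unknown law.**

Put $\iota=4\log(NT)$. For $n=1,2,4,\dots$, an epoch consists of the slots $2n<t\le\min\{4n,T\}$. Select arbitrarily in slots 1 and 2, and in epochs with $n\le N\iota^2$.

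In every other epoch, put $\varepsilon=\sqrt{N\iota/n}<1/2$. Restart Algorithm 1 with the epoch's length and the empirical law $\hat{\mathcal D}$ of $S_1,\dots,S_n$. Carry out each draw $v_t\sim x_t$ as follows.

1. Set $\alpha_t(a)=\big((1-2\varepsilon)x_t(a)-2\varepsilon/N\big)_+$. Let $\mathcal D_t$ be the empirical law of $S_{n+1},\dots,S_t$.
2. From $\alpha_t$ and $\mathcal D_t$ alone, compute sub-probability vectors $y_S$, supported on $S$, with $\mathbb E_{S\sim\mathcal D_t}y_S=\alpha_t$. If none exist, select arbitrarily until the epoch ends.
3. With probability $y_{S_t}(a)$ set $(v_t,o_t)=(a,1)$. With the remaining probability set $o_t=0$ and draw $v_t$ in proportion to $x_t-\alpha_t$.
4. Use $a_t=v_t$ if $o_t=1$, and any active SBS otherwise.

**Theorem 3.** Algorithm 2 uses only $N$, $T$ and $c$. For every law $\mathcal D$ and every energy sequence, its regret is $O(\Phi\log(NT))$, with an absolute implied constant.

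*Proof.* See Appendix C.

The current set $S_t$ is deliberately included in $\mathcal D_t$. As in leave-one-out prediction [16], exchangeability then makes the law of $(v_t,o_t)$ exact.

The computation consists of one convex program and one matrix scaling problem per block, and one maximum flow per slot. Each has $O(NT)$ variables. The analysis assumes exact solutions.

## IV. A Matching Lower Bound

**Theorem 4.** There is an absolute constant $C_0$ such that, for every law $\mathcal D$ and every $\kappa\in(0,1)$,
$$R^*(\mathcal D,T)\ge\frac{\Phi_\kappa}{\big(C_0\kappa^{-1}\log(NT)\big)^{20}}-3 .$$
The bound holds even if the benchmark is restricted to ranking experts started from a stationary law.

*Proof.* See Appendix D.

We hide small energy differences under the multi-scale random walk of [4]. The new task is to find differences that a benchmark policy can profit from. One good SBS is not always enough, because returning to it after each failure may cost more than it saves. In that case we hide a random set of good SBSs, with a density matched to the number of SBSs that survive a large failure.

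**Corollary 1.** Fix $\kappa$. If at least half of the SBSs have $r_a\le1-\kappa$, then $R^*(\mathcal D,T)+3=\tilde\Theta(\Phi)$. For every law and $T\ge N$, we have $R^*(\mathcal D,T)+3+\sqrt{NT}=\tilde\Theta(\Phi)$. The hidden factors are powers of $\log(NT)$ that do not depend on $\mathcal D$ or $c$.

*Proof.* In the first case the terms omitted from $K$ are the smallest ones, so $\Phi\le\sqrt2\,\Phi_\kappa$. In the second, $\sqrt{NT/2}\le\Phi\le\Phi_{1/2}+\sqrt{2NT}$. Apply Theorems 3 and 4. ∎

## V. Consequences for Specific Networks

### A. Two Deployments

*Identical small cells.* Let $N\le T$ SBSs be off independently, each with probability $q\le1/2$. Then $q\le r_a\le\min\{2q,3/4\}$. Up to logarithmic factors, the regret is
$$\sqrt{NT}+\min\Big\{\sqrt{NT/q},\ (cN)^{1/3}T^{2/3}\Big\}.$$
Forced handovers supply all the exploration that is needed once $T$ exceeds $N/(c^2q^3)$.

*A macro cell with small cells.* Take $m\le T$ small cells, each on independently with probability $1/2$. Their regret is $\tilde O(\sqrt{mT})$. Now add one macro cell that is always on. It has $r_a=2^{-m}$, and the regret becomes
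$$\sqrt{mT}+\min\Big\{2^{m/2}\sqrt T,\ c^{1/3}T^{2/3}\Big\}. \tag{2}$$
The $\sqrt T$ regime now begins only at $T\approx8^m/c^2$. A dense layer of small cells almost never fails as a whole, so the UE must pay to compare that layer with the macro cell.

### B. Regret Against the Best Realized Expert

The regret of [1] replaces $E_{\rm best}$ by the expected minimum, over ranking experts, of the realized total energy. We count the initial SBS as part of the expert. This benchmark is at most the expected energy of any expert started from a stationary law, so Theorem 4 applies to it.

For fixed $c$ and $m=\lceil\frac13\log_2T\rceil$, (2) gives regret $\tilde\Omega(T^{2/3})$ with $N=O(\log T)$. This contradicts [1, Theorem 4]. The contextual regret of [1, Theorem 5] is a different quantity, and our bound does not apply to it. The correct exponents are as follows.

**Corollary 2.** Fix $c$ and a network in which SBS $a$ is on independently with probability $p_a>0$. As $T\to\infty$, the minimax regret against the best realized ranking expert is $\tilde\Theta(\sqrt T)$ if at most one $p_a$ equals $1$, and $\tilde\Theta(T^{2/3})$ otherwise.

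*Proof.* See Appendix E.

### C. On/Off Processes with Memory

It is suggested in [1] that independent slots are the harder case. The opposite can happen.

**Proposition 2.** Fix $c$. Index four SBSs by $\mathbb Z_4$ and let $S_t=\{t+\omega-1,t+\omega\}$, with $\omega$ uniform in $\mathbb Z_4$. Every algorithm has worst-case regret $\tilde\Omega(T^{2/3})$ against the better of two fixed rankings. For i.i.d. sets with the same one-slot law, the regret is $\tilde O(\sqrt T)$.

*Proof.* See Appendix E.

## VI. Conclusions

Forced handovers can replace paid exploration, and the numbers $r_a$ measure how far they do so. FLOW attains the resulting rate in every i.i.d. network without knowing its law.

Several questions remain. We have not optimized the logarithmic gap. When most $r_a$ are close to one, we determine the regret only up to an additive $\sqrt{NT}$. Handover costs above $1/4$ of the per-slot energy range are not covered. Finally, Proposition 2 shows that a formula for Markov availability must involve more than the one-slot law.

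## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* The objective defining $C$ is jointly convex in $(\mu,y)$ and the constraints are linear, so $C$ is convex. For a steady policy with law $\mu$, let $y_S$ be the law of $b_t$ given $S_t=S$. Then $\mathbb E\,y_S=\mu$. Given $S_t=S$, the law of $b_{t-1}$ is still $\mu$, so a handover has probability at least $\mathrm{TV}(\mu,y_S)$. Maximal couplings of $\mu$ with an optimal $y_S$ give equality. ∎

*Theorem 1.* **Step 1: the subset.** Let $y$ attain $C(\mu)$. With an independent $\xi$ uniform on $(0,1)$, set
$$\tilde S=\{b\in S:\ y_S(b)\ge\xi\mu(b)\}.$$
This set is nonempty because $y_S(S)=1\ge\mu(S)$. Also
$$\mu(b)\Pr[b\notin\tilde S\mid S]=(\mu(b)-y_S(b))_+ . \tag{3}$$
For positive weights $w$, let $P_w$ be the chain that stays at $b$ if $b\in\tilde S$, and otherwise moves to $a\in\tilde S$ with probability $w(a)/w(\tilde S)$. Its rows lie in $\mathcal P$. By (3), $\sum_b\mu(b)(1-P_w(b,b))=C(\mu)$.

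**Step 2: the weights.** For $v\in\mathbb R^N$ define
$$\psi(v)=\mathbb E\Big[\mu(\tilde S^c)\log\sum_{a\in\tilde S}e^{v_a}\Big]-\sum_a\mu(a)\Pr[a\notin\tilde S]\,v_a .$$
Differentiation gives $\nabla\psi(v)=\mu P_w-\mu$ for $w(a)=e^{v_a}$.

The vector $(y_S-\mu)_+$ is supported on $\tilde S$, and its mass is $\mathrm{TV}(\mu,y_S)=\mathbb E[\mu(\tilde S^c)\mid S]$. The logarithm is at least any average of $v$ over $\tilde S$. Together with (3), this gives
$$\psi(v)\ge\mathbb E\langle(y_S-\mu)_+,v\rangle-\mathbb E\langle(\mu-y_S)_+,v\rangle=0 .$$
Consequently, a minimizer of $\psi(v)+\|v\|_2^2/k$ has $\|\nabla\psi\|_2\le2\sqrt{\psi(0)/k}$. Let $P$ be a limit point of the corresponding matrices as $k\to\infty$. It has rows in $\mathcal P$ and satisfies part 1.

**Step 3: the spectrum.** Fix $w$. For $g\in\mathbb R^N$, let $\bar g$ be the $w$-weighted mean of $g$ on $\tilde S$. Then
$$P_wg=(\mathbb E\bar g)\mathbf 1+Lg,\qquad (Lg)(b)=\mathbb E\big[\mathbf 1\{b\in\tilde S\}(g(b)-\bar g)\big].$$
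Thus $P_w$ and $L$ induce the same map modulo constants, while $P_w\mathbf 1=\mathbf 1$ and $L\mathbf 1=0$. The spectrum of $P_w$ is therefore that of $L$, with one zero replaced by a one.

For the inner product $\langle g,g'\rangle_w=\sum_aw(a)g(a)g'(a)$, the map $g\mapsto\mathbf 1_{\tilde S}(g-\bar g)$ is an orthogonal projection. It vanishes when $|\tilde S|=1$. Hence $L$ is self-adjoint and
$$0\le\langle g,Lg\rangle_w\le\sum_aw(a)g(a)^2\Pr[a\in S,\ |S|\ge2]=\sum_aw(a)g(a)^2(1-r_a).$$
By the Courant–Fischer theorem, the $i$th largest eigenvalue of $L$ lies in $[0,1-r_{(i)}]$. This proves part 2 for each $P_w$. It passes to $P$ by continuity of the characteristic polynomial. ∎

## Appendix B: Proof of Theorem 2

The weights in Theorem 1 can be arbitrarily unbalanced, so we need a mixing bound that uses eigenvalues alone. Its proof follows the Blaschke product method of Szehr, Reeb and Wolf [17].

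**Lemma 1.** Let a stochastic matrix $Q$ have eigenvalues $1$ and $\lambda_1,\dots,\lambda_{N-1}\in[0,1)$, with $\sum_i(1-\lambda_i)^{-1}\le H$. Then $\mathrm{TV}(xQ^s,x'Q^s)\le81H^2e^{-s/(3H)}$ for all distributions $x,x'$.

*Proof.* Write $G(z)=\prod_i\frac{z-\lambda_i}{1-\lambda_iz}=\sum_{k\ge0}g_kz^k$. Put $\theta=1/(2H)$ and $\theta_i=\theta/(1-\lambda_i)$, so that $\sum_i\theta_i\le1/2$. On $|z|=1+\theta$, the $i$th factor is largest in modulus at $z=1+\theta$, where it is at most $(1+\theta_i)/(1-\theta_i)\le9^{\theta_i}$. Cauchy's estimate gives $|g_k|\le3(1+\theta)^{-k}$.

Restrict $Q$ to zero-sum row vectors with the $\ell_1$ norm. There it is a contraction, and $G(Q)=0$ by the Cayley–Hamilton theorem. Hence $Q^s=F(Q)$ for the power series
$$F(z)=z^s-G(z)\sum_{k\le s}g_kz^{s-k}.$$
On the unit circle $G(z)G(1/z)=1$, so $F(z)=G(z)\sum_{k>s}g_kz^{s-k}$. The coefficients of $F$ therefore have absolute sum at most
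$$\sum_k|g_k|\sum_{k>s}|g_k|\le81H^2(1+\theta)^{-s}.$$
This bounds the norm of $F(Q)$. Finally, $\log(1+\theta)\ge1/(3H)$. ∎

If $B>m$, the left side of Theorem 2 is at most $2m\le2\sqrt{mB}$, which suffices. Otherwise let $J=\lfloor m/B\rfloor$. The incomplete block costs at most $2B\le2\sqrt{mB}$, so we consider only the $J$ full blocks.

**Step 1: each block is nearly stationary.** The nontrivial eigenvalues of $Q_j$ are those of $P_j$ multiplied by $1-\rho$. Since $1-(1-\rho)(1-r)\ge(r+\rho)/2$, Theorem 1 shows that Lemma 1 applies with $H=2K(\rho)$. As $H\le T$, its bound after $B$ steps is at most $\zeta=(NT)^{-2}$.

Condition on the history up to the end of block $j-2$, and write $\mathbb E'$ for this conditional expectation. The vectors $\mu_{j-1}$ and $\mu_j$ are then fixed. The last state of block $j-1$ is within TV distance $\zeta$ of $\mu_{j-1}$. So the resampling changes $v$ with probability at most $\mathrm{TV}(\mu_{j-1},\mu_j)+\zeta$. The path of block $j$, including its starting state, is within $\zeta$ of a stationary path of $Q_j$. Block 1 is exactly stationary.

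Let $n_j(a)$ count the slots of block $j$ with $v_t=a$. Put $Z_j=\sum_an_j(a)^2/\mu_j(a)$, summed over those $a$ with $\mu_j(a)\ge1/(NT)$. For a stationary path, the mean of $Z_j$ is at most
$$\sum_{s,t\le B}\operatorname{tr}Q_j^{|s-t|}\le B^2+2BH\le3B^2.$$
Always $Z_j\le B^2NT$ and $\hat L_j(a)\le BNT$. Therefore
$$\mathbb E'Z_j\le4B^2,\qquad \mathbb E'\hat L_j(a)\le\sum_{t\text{ in block }j}\ell_t(a)+B/T. \tag{4}$$

The reported energy of block $j$ is $\langle\mu_j,\hat L_j\rangle$ plus the reported energy of SBSs with $\mu_j(a)<1/(NT)$. The latter has mean at most $B(1/T+\zeta)$. The expected number of moves of the chain is at most $B(C(\mu_j)+\rho+\zeta)$.

Put $F_j(\mu)=\langle\mu,\hat L_j\rangle+cB\,C(\mu)$ and $d_j=\|\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\|_2$. Then $d_1=0$, $\mathrm{TV}(\mu_j,\mu_{j+1})\le d_j$ and $d_j^2\le\mathrm{KL}(\mu_{j+1}\|\mu_j)$. The expected cost of the full blocks is at most
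$$\mathbb E\sum_{j\le J}\big[F_j(\mu_j)+cd_j\big]+c\rho m+O(1). \tag{5}$$

**Step 2: mirror descent.** All iterates are positive on every SBS that is active with positive probability, because entropy has infinite slope at zero. Optimality of $\mu_{j+2}$ gives the three-point inequality
$$\eta[F_j(\mu_{j+2})-F_j(\nu)]\le\mathrm{KL}(\nu\|\mu_{j+1})-\mathrm{KL}(\nu\|\mu_{j+2})-d_{j+1}^2 . \tag{6}$$
Also $\mathrm{KL}(\nu\|\mu_2)\le\log N$, since $\mu_2$ is the KL projection of the uniform distribution onto $\mathcal P$.

By $x-x'\le2\sqrt x\,|\sqrt x-\sqrt{x'}|$ and the Cauchy–Schwarz inequality,
$$\langle\mu_j-\mu_{j+2},\hat L_j\rangle\le2\sqrt{Z_j}\,(d_j+d_{j+1})\le8\eta Z_j+\frac{d_j^2+d_{j+1}^2}{4\eta}.$$
Moreover $cd_j\le\eta/2+d_j^2/(2\eta)$ and $\sum_{j\le J}[C(\mu_j)-C(\mu_{j+2})]\le2$. When we sum over $j$, the negative terms in (6) absorb all the terms $d_j^2$. We obtain
$$\sum_{j\le J}\big[F_j(\mu_j)+cd_j-F_j(\nu)\big]\le\frac{\log N}\eta+8\eta\sum_{j\le J}Z_j+\frac{\eta J}2+2B .$$
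By (4) and (5), the excess over the cost of $\nu$ is $c\rho m+O(\sqrt{mB\log N})$. Since $B=O(K(\rho)\log(NT))$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

Fix an epoch with $n>N\iota^2$ and length $m\le2n$. Hats denote quantities computed from $\hat{\mathcal D}$, and $f_t$ is the function $f$ of $\mathcal D_t$.

**Step 1: concentration.** Let $\hat p$ be the mean of at least $n$ independent Bernoulli variables of mean $p$, and let $0<\theta\le1$. By the Chernoff bound, each of $\hat p-p$ and $p-\hat p$ exceeds $\theta p+x/(\theta n)$ with probability at most $e^{-x}$.

Apply this with $\theta=\varepsilon$ and $x=|A|\iota$ to each nonempty $A$, noting that $\sum_{A\ne\emptyset}e^{-|A|\iota}\le2Ne^{-\iota}$. Apply it with $\theta=1/2$ and $x=\iota$ to each $r_a$. With probability at least $1-1/T$, for all $A$, $a$ and slots $t$ of the epoch,
$$|\hat f(A)-f(A)|\le\varepsilon f(A)+\frac{\varepsilon|A|}N,\quad f_t(A)\ge(1-\varepsilon)f(A)-\frac{\varepsilon|A|}N,\quad \hat r_a\ge\frac{r_a}2-\frac{2\iota}n. \tag{7}$$
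The failure of (7) adds $O(1)$ to the epoch's regret.

Under (7), every subset $A$ of the support of $\alpha_t$ satisfies
$$\alpha_t(A)\le(1-2\varepsilon)\hat f(A)-2\varepsilon|A|/N\le f_t(A).$$
By max-flow min-cut, Step 2 of Algorithm 2 then succeeds.

**Step 2: the chain is exact.** Consider an idealized run that never gives up. When the flow does not exist, it draws $(v_t,o_t)$ directly from
$$\Pr[(a,1)]=\alpha_t(a),\qquad\Pr[(a,0)]=x_t(a)-\alpha_t(a), \tag{8}$$
and it receives $\ell_t(v_t)$ if $o_t=1$. Under (7) it coincides with the real run.

Let $\mathcal H_t$ consist of $S_1,\dots,S_n$, the epoch's pairs $(v_s,o_s)$ with $s\le t$, and the internal random choices that determine $x_{t+1}$. We show by induction that $\mathcal D_t$ is independent of $\mathcal H_t$. This is clear for $t=2n$.

If it holds for $t-1$, then the pair $(\mathcal D_{t-1},S_t)$ is independent of $\mathcal H_{t-1}$. By exchangeability, the law of $S_t$ given $(\mathcal D_t,\mathcal H_{t-1})$ is $\mathcal D_t$. Hence the law of $(v_t,o_t)$ given $(\mathcal D_t,\mathcal H_{t-1})$ is (8). This law does not involve $\mathcal D_t$, which completes the induction.

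Theorem 2 therefore applies to the idealized run, conditionally on $\hat{\mathcal D}$. By (8), $\Pr[o_t=0]\le4\varepsilon$. Each slot with $o_t=0$ adds at most $1+2c$ to the real cost.

**Step 3: transferring the benchmark.** Let $\mu^*$ attain $E_{\rm best}$, and take its matrix from Theorem 1. Under (7), $f\le\hat f+2\varepsilon$. By max-flow min-cut, a draw from any row of that matrix can be coupled with $S\sim\hat{\mathcal D}$ so that it lies outside $S$ with probability at most $2\varepsilon$.

Run the stationary chain with these couplings. Whenever its state is inactive, use the active SBS of lowest index instead, without altering the chain. This is a steady policy for $\hat{\mathcal D}$. By Proposition 1, its law $\nu\in\hat{\mathcal P}$ satisfies
$$\mathrm{TV}(\nu,\mu^*)\le2\varepsilon,\qquad \hat C(\nu)\le C(\mu^*)+4\varepsilon .$$
So the epoch's regret against $\mu^*$ is $O(\Psi(\hat{\mathcal D},m)\log(NT)+\varepsilon n)$.

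**Step 4: summation.** Replacing $\rho$ by $\min\{1,\rho+2\iota/n\}$ and using (7) gives $\Psi(\hat{\mathcal D},m)\le\sqrt2\,\Psi(\mathcal D,2n)+\iota$. Also $\iota\le\sqrt{nN}\le\Psi(\mathcal D,2n)$ and $\varepsilon n=\sqrt{nN\iota}$. The epoch's regret is thus $O(\Psi(\mathcal D,2n)\log(NT))$. The same bound holds for a skipped epoch, where $n\le\iota\sqrt{nN}$.

Since $\Psi(\mathcal D,2n)\le\sqrt{2n/T}\,\Psi(\mathcal D,T)$, the sum over epochs is geometric. The regret is also at most $2T$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Let $\Lambda=C_0\kappa^{-1}\log(NT)$. Take $C_0$ so large that $\Lambda$ exceeds the finitely many constant multiples of $\log(NT)$ and $1/\kappa$ that arise below. Put
$$\epsilon_0=\frac{\Phi_\kappa}{2T},\qquad\rho=\min\{1,\epsilon_0/c\},\qquad\epsilon=\epsilon_0\Lambda^{-12}.$$
Because $c\rho T\le\Phi_\kappa/2$, the definition of $\Phi_\kappa$ gives
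$$\sum_{a:\,r_a\le1-\kappa}\frac1{r_a+\rho}\ge\epsilon_0^2T. \tag{9}$$
Fix an algorithm with worst-case regret $R$. It suffices to derive a contradiction from
$$R+3<\epsilon T\Lambda^{-7}. \tag{10}$$

**Step 1: energies that create ties.** Fix a nonempty $U\subseteq[N]$, and write $z(U)=\Pr[S\cap U=\emptyset]$. Call a move from $b$, given $S$, *compliant* if it obeys these rules:

- If $b\in S\cap U$, stay.
- If $b\in S\setminus U$, stay or move into $S\cap U$.
- If $b\notin S$, move into $S\cap U$ when this set is nonempty, and anywhere in $S$ otherwise.

Any other move is a *deviation*. Let $V$ count the algorithm's deviations.

Put $h(b)=c\mathbf 1\{b\notin U\}$ and $m(b,S)=\min_{a\in S}[c\mathbf 1\{a\ne b\}+h(a)]$. The *excess*
$$A_t=c\mathbf 1\{a_t\ne a_{t-1}\}+h(a_t)-m(a_{t-1},S_t)$$
is zero for a compliant move and at least $c$ for a deviation. Define
$$\ell^0(b)=h(b)-\mathbb E\,m(b,S)+cz(U)=\begin{cases}-cq_b,&b\in U,\\ c\Pr[b\in S,\ S\cap U=\emptyset],&b\notin U.\end{cases}$$
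The function $g=h-\ell^0$ takes values in $[0,c]$. Since $S_t$ is independent of $a_{t-1}$,
$$\mathbb E\big[\ell^0(a_t)+c\mathbf 1\{a_t\ne a_{t-1}\}\big]=cz(U)+\mathbb E\big[A_t+g(a_{t-1})-g(a_t)\big]. \tag{11}$$

Now take the walk of [4]. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent centered Gaussians $\xi_t$ of variance $\Lambda^{-2}$. Put $w=\lfloor\log_2T\rfloor+1$. By [4, Lemma 2], each $W_t$ is a sum of at most $w$ increments, and each slot lies in at most $w$ of the intervals $(t^-,t]$.

For $\theta\in[0,\epsilon]^N$, use the energies $\frac12+W_t+\ell^0(a)+\theta(a)$, clipped to $[0,1]$. Clipping requires $\max_t|W_t|>1/8$, which has probability at most $1/(4T)$. It therefore changes the expected regret against a fixed policy by at most $1$.

Apply (11) to the algorithm and to a benchmark policy with law $\mu$ and mean excess $\bar A$ per slot. This yields
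$$R+2\ge c\,\mathbb EV+\mathbb E\sum_t\theta(a_t)-T\langle\mu,\theta\rangle-T\bar A. \tag{12}$$
All benchmark policies below resolve unspecified choices by a fixed order and start from a stationary law. They are therefore ranking experts.

With a compliant benchmark and $\theta=0$, (12) gives $R\ge-2$. Hence (10) implies $\rho T\ge\epsilon T>1$. With any $\theta$, (10) and (12) give $c\,\mathbb EV\le2\epsilon T$. Since also $V\le T$, in every instance
$$\mathbb EV+1\le3\rho T. \tag{13}$$

**Step 2: information.** A *visit* to $i$ is a maximal run of slots with $a_t=i$. Let $M_i$ count these visits, and let $T_i$ be their total length. The *record* consists of the algorithm's random seed, the active sets and the unclipped observed energies.

Suppose $\theta$ and $\theta'$ differ only at $i$. We argue as in [4]. Given the past, the observation in slot $t$ is Gaussian with variance $\Lambda^{-2}$. Its means under $\theta$ and $\theta'$ differ by at most $\epsilon$. They differ only if exactly one of $a_t$ and $a_{t^-}$ equals $i$, where $a_0$ counts as different from $i$. There are at most $2wM_i$ such slots. The chain rule and Pinsker's inequality bound the TV distance between the two records by
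$$\epsilon\Lambda^2\sqrt{\mathbb E_\theta M_i}. \tag{14}$$

**Step 3: a group of similar SBSs.** Divide the SBSs in (9) into groups with $q_a\in(\delta/2,\delta]$ for $\delta=1,\frac12,\frac14,\dots$. Stop at the first $\delta\le1/T$, and put all remaining SBSs into that last group. There are at most $\Lambda/12$ groups, so some group $U_0$ satisfies
$$\sum_{a\in U_0}\frac1{r_a+\rho}\ge\frac{12\epsilon_0^2T}\Lambda. \tag{15}$$
Let $k=|U_0|$ and let $\delta$ be the group's parameter. Each member has $r_a+\rho\ge(\delta+\rho)/2$, so $6(\delta+\rho)T\le k\Lambda/\epsilon_0^2$.

If $U\subseteq U_0$, a visit to an SBS of $U$ ends because that SBS goes off, because of a deviation, or at $T$. By (13), $\sum_{i\in U}\mathbb EM_i\le3(\delta+\rho)T$. For $|U|\ge k\Lambda^{-5}$, concavity then gives
$$\frac1{|U|}\sum_{i\in U}\epsilon\Lambda^2\sqrt{2\,\mathbb EM_i}\le\Lambda^{-7}. \tag{16}$$
This holds for each $\theta$, and also for random $\theta$.

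**Step 4: small groups.** Suppose $k<\Lambda^{12}$. By (15), some $a\in U_0$ has $12(r_a+\rho)T\le\Lambda^{13}/\epsilon_0^2$. Write $q=q_a$ and $u=u_a$. We find a set $U$ and two compliant policies whose shares of time at $a$ differ by at least $\kappa^2/9$.

*(a) Suppose $u\ge\kappa q/8$.* Take $U=[N]\setminus\{a\}$. A compliant policy enters $a$ exactly when $S=\{a\}$. Staying there as long as possible gives the share $u/(u+q)\ge\kappa/9$, or the share $1$ if $u=q=0$. Leaving as soon as possible gives the share $u$, which is $r_a\le1-\kappa$ times the first.

*(b) Suppose $u<\kappa q/8$ and $\Pr[a\in S,b\notin S]\ge\kappa q/2$ for all $b\ne a$.* Take $U=[N]$. Preferring $a$ at every handover gives a share of at least $\kappa/3$, by balance of the flows into and out of $a$. Avoiding $a$ gives $u/(u+q)\le\kappa/8$.

In the remaining cases $q>0$, and some $b\ne a$ has $\Pr[a\in S,b\notin S]<\kappa q/2$. Then $e=\Pr[\{a,b\}\not\subseteq S]$ satisfies $e\le3q/2$ and $1-e\ge\kappa/2$. One of the following holds.

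*(c) $\Pr[a\notin S,b\notin S]\ge q/2$.* Take $U=\{a,b\}$. Let both policies enter $U$ as soon as possible, one preferring $a$ and the other $b$. Their use of $a$ differs exactly when both SBSs are on, and both were off in the last slot in which either was off. The shares differ by $(1-e)\Pr[a,b\notin S]/e\ge\kappa/6$.

*(d) $\Pr[a\notin S,b\in S]\ge q/2$.* Take $U=\{a\}$. The first policy uses $a$ whenever it is on, so its share is $1-q\ge\kappa$. The second moves only when forced, preferring $a$ and then $b$. Its law $\mu$ satisfies $\mu(b)e\ge\mu(a)q/2$, by flow balance at $b$. The difference of shares is the probability that $a$ is on while the second policy is elsewhere. This is at least $\mu(b)(1-e)\ge\kappa\mu(a)/6$. It is also at least $\kappa-\mu(a)$, and hence at least $\kappa^2/7$.

In case (a), a visit to $a$ starts in slot 1, at a deviation, or when $S_t=\{a\}$. In the other cases $a\in U$, and we count the ends of visits as in Step 3. Either way $\mathbb EM_a\le3(r_a+\rho)T$.

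Take $\theta=\epsilon/2$ off $a$, and consider the two instances $\theta(a)=0$ and $\theta(a)=\epsilon$. By (14), their values of $\mathbb ET_a$ differ by at most $T\Lambda^{-3}$. Apply (12) with the larger share in the first instance and the smaller share in the second. Adding gives
$$2(R+2)\ge\frac{\epsilon T}2\Big(\frac{\kappa^2}9-\Lambda^{-3}\Big),$$
which contradicts (10). From now on $k\ge\Lambda^{12}$.

**Step 5: one hidden SBS.** Suppose that one of the following holds.

*(i)* $c\delta\le\epsilon/2$. In this case set $U=U_0$.

*(ii)* Some $U\subseteq U_0$ has $|U|\ge k\Lambda^{-5}$ and $z(U)\ge\delta\Lambda^{-5}$.

For each $i\in U$ there is then a benchmark with $\epsilon\mu(i)-\bar A\ge\epsilon\Lambda^{-6}$.

In case (i), use $i$ whenever it is on and comply otherwise. Then $\mu(i)=1-q_i\ge\kappa$ and $\bar A\le cq_i(1-q_i)\le\epsilon\mu(i)/2$.

In case (ii), use $i$ whenever compliance permits, so that $\bar A=0$. The policy is outside $U$ with probability at least $z(U)$, so the flow into $i$ is at least $\kappa z(U)$. The flow out is at most $\delta\mu(i)$. Hence $\mu(i)\ge\kappa\Lambda^{-5}$.

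Let $\theta$ equal $0$ at $i$ and $\epsilon$ elsewhere. Compare with the instance $\theta\equiv\epsilon$, using (14) and (16). The average over $i\in U$ of $\mathbb ET_i$ is at most $T/|U|+T\Lambda^{-7}\le2T\Lambda^{-7}$. Averaging (12) gives $R+2\ge\epsilon T(\Lambda^{-6}-2\Lambda^{-7})$, which contradicts (10).

So neither (i) nor (ii) holds. In particular $\delta>1/T$, and $q_a>\delta/2$ on $U_0$.

**Step 6: finding the scale of the survivors.** We construct a set $U\subseteq U_0$ with $|U|\ge k/2$, a number $s\ge\Lambda^4$, and a function $\phi(S)\in[0,1]$ with mean $\beta\in[\frac12\delta\Lambda^{-2},\delta\Lambda^{-2}]$, such that
$$D_i:=\mathbb E[\phi(S)\mathbf 1\{i\in S\}]\le\frac{\Lambda\beta s}k\ \ (i\in U),\qquad \Pr\big[|S\cap U|\le s/2\big]<(1-\Lambda^{-1})\beta. \tag{17}$$

Put $s_j=2^{-j}k$ and $\beta_j=\delta\Lambda^{-2}(1-\Lambda^{-1})^j$. Suppose that $U_j\subseteq U_0$ satisfies
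$$|U_j|\ge(1-j/\Lambda)k,\qquad\Pr[|S\cap U_j|\le s_j]\ge\beta_j, \tag{18}$$
as $U_0$ does. Only indices $j\le\log_2k\le\Lambda/4$ will occur, so $|U_j|\ge k/2$ and $\beta_j\ge\beta_0/2$.

We must have $s_j\ge\Lambda^4$. Otherwise a uniformly random subset of $U_j$ of size $\lceil k\Lambda^{-5}\rceil$ misses any given set of at most $s_j$ elements with probability at least $1-4/\Lambda$. Some such subset would then have $z\ge\beta_j/2$, and (ii) would hold.

Choose $\phi$ with mean $\beta_j$, supported on $\{|S\cap U_j|\le s_j\}$. Then $\sum_{i\in U_j}D_i\le\beta_js_j$. Delete the at most $k/\Lambda$ SBSs with $D_i>\Lambda\beta_js_j/k$, and call the rest $U_{j+1}$.

If (18) holds for $j+1$, repeat. It must eventually fail, since it forces $s_j\ge\Lambda^4$. At the first failure, $U=U_{j+1}$, $s=s_j$ and $\beta=\beta_j$ satisfy (17). Because (ii) fails, we also have $z(U)\le\beta\Lambda^{-2}$.

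**Step 7: a hidden set of SBSs.** Form $G\subseteq U$ by including each SBS independently with probability $\pi=\Lambda/s\le\Lambda^{-3}$. Put $\gamma=\epsilon/(4\delta)<c/2$ and
$$\theta(a)=\begin{cases}0,&a\in G,\\ \gamma q_a,&a\in U\setminus G,\\ \gamma\delta,&a\notin U.\end{cases}$$
Expectations now include $G$.

*The benchmark.* Let it comply, enter $U$ whenever possible, and prefer $G$ at every handover. It is outside $U$ with probability $z(U)$. It starts a visit to an SBS of $U\setminus G$ only when $S\cap G=\emptyset$, and it ends such visits at rate $\sum_{a\in U\setminus G}\mu(a)q_a$. Hence $\langle\mu,\theta\rangle\le\gamma(z(G)+z(U))$.

By (17), $\mathbb Ez(G)\le(1-\Lambda^{-1})\beta+e^{-\Lambda/2}$. Since $\beta\ge1/(2T\Lambda^2)$, the last term is at most $\beta\Lambda^{-2}$. Thus
$$\mathbb E\langle\mu,\theta\rangle\le\gamma\beta(1-\Lambda^{-1}+2\Lambda^{-2}). \tag{19}$$

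*The algorithm rarely finds $G$ in the slots weighted by $\phi$.* Define
$$Y_i=\sum_{t\ge2}\mathbb E_S\big[\phi(S)\mathbf 1\{\text{the algorithm would select }i\text{ in slot }t\text{ if }S_t=S\}\big].$$
This is a function of the record, with $0\le Y_i\le TD_i$ and $\sum_iY_i\le\beta T$.

Let $\tau_i$ be the TV distance between the records given $i\in G$ and given $i\notin G$. Averaging (14) over the rest of $G$ gives $\tau_i\le\epsilon\Lambda^2\sqrt{2\,\mathbb EM_i}$. By (16) and (17),
$$\begin{aligned}\mathbb E\sum_{t\ge2}\phi(S_t)\mathbf 1\{a_t\in G\}&=\pi\sum_{i\in U}\mathbb E[Y_i\mid i\in G]\le\pi\sum_{i\in U}\big(\mathbb E[Y_i\mid i\notin G]+TD_i\tau_i\big)\\&\le2\pi\beta T+\Lambda^{-5}\beta T\le\Lambda^{-2}\beta T.\end{aligned} \tag{20}$$

*Exits from $G$ are costly.* Let $X=c\,\mathbb EV+\mathbb E\sum_t\theta(a_t)$. Let $n_{\rm out}$ count the slots $t\ge2$ with $a_{t-1}\in G$ and $a_t\notin G$.

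Each such slot has $S_t\cap U=\emptyset$, is a deviation, or starts a visit to an SBS of $U\setminus G$. Each of these visits ends at $T$, at a deviation, or because the SBS goes off. The expected number of endings of the last kind is at most $\mathbb E\sum_t\theta(a_t)/\gamma$. Deviations are counted at most twice, and $2\gamma<c$. Therefore
$$\mathbb En_{\rm out}\le X/\gamma+\Lambda^{-2}\beta T+1 .$$

In the other direction,
$$n_{\rm out}\ge\sum_{t\ge2}\phi(S_t)\big(1-\mathbf 1\{a_{t-1}\notin G\}-\mathbf 1\{a_t\in G\}\big).$$
Since $\theta\ge\gamma\delta/2$ off $G$, the expected time outside $G$ is at most $2X/(\gamma\delta)$. The set $S_t$ is independent of $(G,a_{t-1})$, and $\beta\le\delta\Lambda^{-2}$. With (20), this gives
$$\mathbb En_{\rm out}\ge\beta(T-1)-2\Lambda^{-2}X/\gamma-\Lambda^{-2}\beta T .$$

The two bounds imply $X\ge\gamma\beta T(1-4\Lambda^{-2})-1$. By (12) and (19),
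$$R+3\ge\gamma\beta T(\Lambda^{-1}-6\Lambda^{-2})\ge\frac{\epsilon T}{16\Lambda^3}.$$
This contradicts (10). ∎

## Appendix E: Proofs of Corollary 2 and Proposition 2

*Corollary 2.* Every real SBS has $r_a<1$, and two always-on SBSs have $r_a=0$. Both lower bounds therefore follow from Theorem 4.

Given the active sets, each of the finitely many experts is a fixed sequence of SBSs. Changing from one expert to another costs at most $c$ extra. Batched bandit learning over the experts [3] thus has regret $O(T^{2/3})$.

If at most one $p_a$ equals $1$, then $\sigma=\Pr[|S|=1]>0$. Two runs of the same expert merge at the next slot with a single active SBS. Changing the initial SBS, or one set $S_t$, therefore changes the expert's expected remaining energy by $O(1/\sigma)$. So its expected total is at least $E_{\rm best}-O(1/\sigma)$, and the increments of its Doob martingale are $O(1/\sigma)$. By Azuma's inequality and a union bound over the experts, the expected minimum is at least $E_{\rm best}-O(\sqrt T)$. Theorem 3 completes the proof. ∎

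*Proposition 2.* In every slot, one even and one odd SBS are active. Give the even SBSs the energies of one arm of a two-armed bandit, and the odd SBSs those of the other.

Write $a_t=t+\omega-j_t$ with $j_t\in\{0,1\}$. Checking the four values of $(j_{t-1},j_t)$ gives, for $t\ge2$,
$$\mathbf 1\{a_t\ne a_{t-1}\}=\tfrac12+\tfrac12\mathbf 1\{a_t\text{ and }a_{t-1}\text{ differ in parity}\}+\tfrac12(j_{t-1}-j_t).$$
The rankings "even first" and "odd first" never change parity. Up to $O(1)$, regret against them is therefore the regret of a two-armed bandit with switching cost $c/2$. This is $\tilde\Omega(T^{2/3})$ by [4].

For i.i.d. sets with the same law, every $r_a$ equals $1/2$, and Theorem 3 gives $\tilde O(\sqrt T)$. ∎

## References

[1] C. Shen, C. Tekin and M. van der Schaar, "A non-stochastic learning approach to energy efficient mobility management," arXiv:1608.07891, 2016.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

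[3] R. Arora, O. Dekel and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012.

[4] O. Dekel, J. Ding, T. Koren and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014; arXiv:1310.2997.

[5] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[6] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[7] R. Kleinberg, A. Niculescu-Mizil and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[8] V. Kanade, H. B. McMahan and B. Bryan, "Sleeping experts and bandits with stochastic action availability and adversarial rewards," *AISTATS*, 2009.

[9] A. Saha, P. Gaillard and M. Valko, "Improved sleeping bandits with stochastic action sets and adversarial rewards," *ICML*, 2020.

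[10] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," *NeurIPS*, 2023.

[11] Y. Sun, S. Zhou and J. Xu, "EMM: Energy-aware mobility management for mobile edge computing in ultra dense networks," arXiv:1709.02582, 2017.

[12] G. Neu, A. György, C. Szepesvári and A. Antos, "Online Markov decision processes under bandit feedback," *IEEE Trans. Autom. Control*, 2014.

[13] Z. Qu, A. Galichon, W. Gao and J. Ugander, "On Sinkhorn's algorithm and choice modeling," arXiv:2310.00260, 2023.

[14] A. Zimin and G. Neu, "Online learning in episodic Markovian decision processes by relative entropy policy search," *NIPS*, 2013.

[15] S. Geulen, B. Vöcking and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[16] D. Haussler, N. Littlestone and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, 1994.

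[17] O. Szehr, D. Reeb and M. M. Wolf, "Spectral convergence bounds for classical and quantum Markov processes," arXiv:1301.4827, 2013.
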